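# ONE PROFILE CLASSIFIES ADAM TRAJECTORIES UNDER GENERAL STEP AND STABILIZER SCHEDULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two Adam runs on the same separable data may use different memories, learning rates and stabilizers. When do their diverging parameter vectors stay a finite distance apart? A complete answer is known for fixed steps below an unspecified threshold and stabilizers of exponential–polynomial form. We give one for all schedules whose step and local annealing rate have bounded variation, when the limiting rate is below the $\ell_\infty$ margin and the limiting step is below an explicit threshold. Constant stabilizers, decaying learning rates and degenerate margin geometries are included. The complete invariant is the profile $\log\sum_t\eta_t/\epsilon_t$, read on a memory-dependent clock. The trajectory difference is bounded, or converges, exactly when the profile difference does. When $\beta_1^2<\beta_2$, the step threshold is independent of the initialization. As a consequence, a closed-form retuning compensates a memory change in trajectory and in risk simultaneously. Counterexamples show that bounded variation cannot be weakened to finite $p$-variation, that the rate interval cannot be closed, and that the memoryless step threshold is worst-case optimal up to an absolute factor.

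## 1 INTRODUCTION

The classifier that Adam selects on separable data depends on the stabilizer in its denominator. A constant stabilizer leads to the Euclidean margin (Wang et al., 2022), and removing it leads to the $\ell_\infty$ margin (Zhang et al., 2024). For the memoryless update, exponential annealing traces a barrier path between the two (Wang et al., 2026).

Anonymous (2027) ask a finer question: when do two runs agree up to a finite vector? They study a small fixed step and the stabilizer $\epsilon_0e^{-kS}(1+S/s_0)^\lambda$, where $k>0$ and $S$ is the cumulative step. Their Theorem 1 says that two numbers, an effective rate $r$ and an effective shape $\Lambda$, decide the question. The proof expands each trajectory in iterated logarithms and matches coefficients. A general schedule has no such expansion, and no finite list of coefficients can classify it.

**From two coordinates to one function.** We compare two runs without expanding either. Each run has a profile $\Theta$ that can be computed from its hyperparameters. Theorem 1 bounds the distance between two trajectories from above and below by the gap between their profiles. It also shows that one difference converges exactly when the other does.

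| | Anonymous (2027), Theorem 1 | This paper, Theorem 1 |
|---|---|---|
| Stabilizer | exponential–polynomial | any local rate of bounded variation |
| Limiting rate | $0<k<\gamma$ | $0\le k<\gamma$, including constant $\epsilon$ |
| Step | constant | bounded variation, possibly vanishing |
| Step threshold | existential; depends on initialization | explicit and initialization-free if $\beta_1^2<\beta_2$ or $\beta_1=0$; existential otherwise |
| Invariant | $(r,\Lambda)$ | $\Theta$ modulo convergent functions |

Here $\gamma$ is the $\ell_\infty$ margin.

**From incompatible targets to a single retuning.** At constant steps, some memory changes cannot preserve both the trajectory and the risk at equal update count (Anonymous, 2027, Corollary 23). Our larger class removes this conflict: a convergent modulation of the learning rate preserves both (Corollary 5).

## 2 RELATED WORK

**Trajectory classification.** Anonymous (2027) is the closest work. We take from it the comparison problem, the normalization by the stabilizer, the filter responses $A_1,A_2,\sigma$, the second-moment contraction estimate, and the entropy argument that identifies the limiting dual point. Its Appendix J.7 treats further schedules under three extra assumptions: a regular face, square-summable deviations of the rate, and prior capture of the trajectory near equilibrium. We need none of these. Iterated logarithms on degenerate data go back to Soudry et al. (2018).

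**Implicit bias and the stabilizer.** Wang et al. (2026) interpret memoryless annealing as entropic ascent on a concave dual, which we also use. Our entry estimates adapt the gradient proxy and moment tracking of Zhang et al. (2024). Fan and Szepesvári (2026) prove closely related tracking and descent inequalities for a constant stabilizer. At zero limiting rate we use the margin argument for normalized descent (Gunasekar et al., 2018). These works describe the direction or margin of a single run.

**Products of projections.** Orbits of finitely many orthogonal projections in finite dimension have uniformly bounded length (Güntürk and Thao, 2019). Norms that decrease in proportion to displacement appear in Beyn and Elsner (1997), and Krejčí and Vladimirov (2001) use them for Lipschitz continuity of Skorokhod maps. Meshulam (1996) proves boundedness for products of affine projections. Our contribution is to find this structure in Adam's velocity, in its loss weights, and in the difference of two runs.

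## 3 PROBLEM SETUP

Fix a matrix $Z$ with finitely many rows $z_i\in\mathbb R^d$ and weights $\omega_i>0$. Put
$$\gamma=\max_{\|u\|_\infty\le1}\min_i z_i^\top u>0,\qquad G=\max_i\|z_i\|_1 .$$
The risk $R$ is one of
$$L(w)=\sum_i\omega_ie^{-z_i^\top w},\qquad \sum_I\omega_I\log\Big(1+\sum_{i\in I}e^{-z_i^\top w}\Big).$$
In the second case the groups $I$ partition the rows, and $\omega_i=\omega_I$ on $I$. This covers logistic and softmax regression. Compared runs share $Z$, the weights and $R$.

Let $(\beta_1,\beta_2)\in[0,1)^2$, $\beta=\max\{\beta_1,\beta_2\}$, $m_0=v_0=0$ and $g_t=\nabla R(w_t)$. For positive sequences $\eta_t,\epsilon_t$, full-batch Adam is the coordinatewise recursion
$$\begin{aligned}m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,& v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\ w_{t+1}&=w_t+\eta_th_t,& h_t&=-\frac{m_t/C_{1,t}}{\sqrt{v_t/C_{2,t}}+\epsilon_t}.\end{aligned}$$
A run takes $(C_{1,t},C_{2,t})$ to be either $(1,1)$ or $(1-\beta_1^t,1-\beta_2^t)$. Define
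$$S_t=\sum_{j<t}\eta_j,\qquad \vartheta_t=\log(\epsilon_t/\epsilon_{t+1}),\qquad k_t=\vartheta_t/\eta_t .$$

A run is *eligible* if it satisfies two conditions.

**(E1)** We have $S_t\to\infty$, $\sup_t\epsilon_t<\infty$ and $\sum_t(|\eta_{t+1}-\eta_t|+|k_{t+1}-k_t|)<\infty$. The limit $k$ of $k_t$ lies in $[0,\gamma)$.

**(E2)** For some $H\ge1$, we have $\|h_t\|_\infty\le H$ for all large $t$, and
$$\eta:=\lim_t\eta_t<\bar\eta:=\frac{(1-\beta)(\gamma-k)}{50\,d\,G^2H^2}.\tag{1}$$

Proposition 2 derives (E2) from the configuration alone. The value $\eta=0$ is allowed.

The filter responses to a decay $\vartheta$ per update are
$$A_1(\vartheta)=\frac{1-\beta_1}{1-\beta_1e^{\vartheta}},\qquad A_2(\vartheta)=\frac{1-\beta_2}{1-\beta_2e^{2\vartheta}},\qquad \sigma=\frac{A_1}{\sqrt{A_2}}.$$
Without an argument they are evaluated at $\vartheta=\eta k$, where (1) makes them positive and finite. The effective rate is $r=k/\sigma$. For large $t$, define the *effective clock* and the *profile* by
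$$s_{t+1}-s_t=\eta_t\,\sigma(\vartheta_t),\qquad \Theta(s_t)=\log\sum_{j<t}\frac{\eta_j}{\epsilon_j}.\tag{2}$$
The origin of the clock is arbitrary. Set $W(s_t)=w_t$, and extend $W$ and $\Theta$ linearly between nodes.

## 4 THEORY

We begin with the classification and its range of validity. The single-run result behind it comes next, followed by explicit invariants and the compensation rule.

### 4.1 Complete trajectory equivalence

**Theorem 1 (Profile classification).** *Let $a,b$ be eligible runs, with possibly different memories, schedules, bias conventions and initializations. Put $D=W_a-W_b$. There are $C,s_*$ such that, for $s\ge s_*$,*
$$\frac{|\Theta_a(s)-\Theta_b(s)|}{G}-C\ \le\ \|D(s)\|\ \le\ C\Big(1+\sup_{[s_*,s]}|\Theta_a-\Theta_b|\Big).\tag{3}$$
*In particular, $D$ is bounded if and only if $\Theta_a-\Theta_b$ is bounded. Moreover,*
$$D(s)\text{ has a finite limit}\iff\Theta_a(s)-\Theta_b(s)\text{ has a finite limit}.$$
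*All statements remain true with $\log[R(W_b)/R(W_a)]$ in place of $\Theta_a-\Theta_b$.*

No rank or strict complementarity condition is imposed. By the last sentence, the loss curve in effective time determines the whole parameter path up to a convergent term.

**Proposition 2 (Eligibility).** *Assume (E1).*

*(a) If $\beta_1^2<\beta_2$ or $\beta_1=0$, then (E2) holds from every initialization as soon as (1) holds with*
$$H=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}}\qquad(0/0:=0).$$

*(b) Let $\beta_1\ge\beta_2$, which covers all remaining pairs. Suppose $\|w_1\|\le C_0$, $1/\epsilon_1\le C_0$, and $\epsilon_j\le C_0e^{\bar k(S_t-S_j)}\epsilon_t$ for $j\le t$, where $0\le\bar k<\gamma$. There is $\eta_0>0$, depending only on the learning problem, the memory pair, $C_0$ and $\bar k$, such that $\sup_t\eta_t\le\eta_0$ implies (E2) with $H=1$.*

### 4.2 Finite variation and the risk law

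Define the normalized atoms $\xi_{i,t}=\omega_ie^{-z_i^\top w_t}/\epsilon_t$.

**Theorem 3 (Finite variation).** *Every eligible run satisfies*
$$\sum_t\|\xi_{t+1}-\xi_t\|_1<\infty,\qquad R(W(s))=(c+o(1))\,e^{-\Theta(s)}$$
*for some $c\in(0,\infty)$.*

**Proof idea.** A descent inequality confines the atoms to an explicit bounded set, and the dual objective then forces them to converge. On the tight rows, the velocity error evolves by averaged projections onto the hyperplanes $z_i^\perp$. The weights of these projections may vanish on many different scales, which is the source of the iterated logarithms. The total length of the motion, however, is bounded whatever the weights are. This gives Theorem 3. The difference of two runs solves a forced system of the same kind, and the length bound for its adjoint gives Theorem 1.

### 4.3 Explicit invariants and compensation

Write $\doteq$ for equality up to a convergent term.

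**Corollary 4 (Explicit invariants).** *(a) Any two eligible runs with constant stabilizers have a convergent difference at equal cumulative step, whatever their memories, step schedules and stabilizer values.*

*(b) Consider eligible runs with a fixed step and $\epsilon_t=\epsilon_0e^{-kS_t+\alpha\sqrt{S_t}}(1+S_t/s_0)^\lambda$, where $k>0$. Let $\sigma',\sigma''$ be the derivatives of $k\mapsto\sigma(\eta k)$, and let $\chi=1-r\sigma'$. Then*
$$\Theta(s)\doteq rs-\frac{\alpha\chi}{\sqrt\sigma}\sqrt s-\Big(\lambda\chi+\frac{r\sigma''\alpha^2}{8}\Big)\log s .$$
*For two such runs, $D$ is bounded if and only if it converges, if and only if the three coefficients agree.*

At $\alpha=0$, part (b) is the criterion $(r,\Lambda)=(r,\lambda\chi)$ of Anonymous (2027). Proposition 2 covers their family for all memory pairs at small steps, and (3) gives their linear and logarithmic orders of separation. For $\alpha\ne0$ the rate deviation is not square-summable, and memory adds a logarithmic term that a first-order correction misses.

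**Corollary 5 (Simultaneous compensation).** *Let $a,b$ be eligible runs such that, for all large $t$,*
$$\eta_{b,t}=\eta_{a,t}\frac{\sigma_a(\vartheta_{a,t})}{\sigma_b(\vartheta_{a,t})},\qquad \epsilon_{b,t}=\epsilon_{a,t}\sqrt{\frac{A_{2,b}(\eta_ak_a)}{A_{2,a}(\eta_ak_a)}} .\tag{4}$$
*Then their clocks have the same increments, $w_{a,t}-w_{b,t}$ converges, and $R(w_{a,t})/R(w_{b,t})\to1$.*

When $\eta_a$ is small, rule (4) preserves bounded variation and changes $(\eta,k)$ by factors close to one. Proposition 2(a) then makes the target eligible for each memory pair it covers. The rule is a time-dependent version of the SYNC map of Anonymous (2027).

## 5 SHARPNESS

Each restriction in the definition of eligibility is needed, even for exponential loss, zero memory and a fixed step.

**Theorem 6 (Counterexamples).**

*(a) Regularity. There are two runs with the same step and initialization such that $\epsilon_{a,t}/\epsilon_{b,t}\to1$, and hence $\Theta_a-\Theta_b\to0$, yet $\|D\|\to\infty$. Run $a$ is eligible. Run $b$ meets every requirement except bounded variation of $k_t$, and its rate has finite $p$-variation for every $p>1$.*

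*(b) Rate. At $k=\gamma$ and for every step, there are two runs with convergent $D$ and unbounded $\Theta_a-\Theta_b$.*

*(c) Step. For each $d\ge2$ there is a problem with $\gamma=1$ and $G=2$ with the following property. If $\epsilon_t=e^{-kS_t}$, $\frac12\le k<1$ and $8(1-k)/d<\eta\le4$, then two runs differing only in initialization have a nonconvergent difference.*

In (c), the threshold (1) equals $(1-k)/(200d)$. Its dependence on the dimension and on $\gamma-k$ is therefore optimal.

## 6 DISCUSSION AND LIMITATIONS

The results are asymptotic and concern deterministic full-batch training of linear models. The constant in (3) depends on the runs and is not explicit. We do not claim that the numerical constant or the memory dependence in (1) is optimal. For $\beta_1>0$ with $\beta_1^2\ge\beta_2$, our sufficient condition still depends on the initialization. The theorem compares trajectories and does not compute them, so the expansion of Anonymous (2027) remains more detailed within its family.

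## 7 CONCLUSION

For schedules of bounded variation, one scalar profile determines Adam's trajectory up to a convergent term, on every separable geometry. Memory affects this classification only through the clock on which the profile is read. Rescaling the steps to keep that clock fixed, together with a constant rescaling of the stabilizer, therefore preserves both trajectory and risk.

## A PROOF GUIDE AND CONVENTIONS

Appendix B bounds the atoms and proves Proposition 2. Appendix C proves that the atoms converge. Appendix D supplies the projection estimates, which give Theorem 3 in Appendix E and Theorem 1 in Appendix F. Appendix G contains the counterexamples. No result of the cited papers is assumed.

Unmarked norms are Euclidean, $\Delta x_t=x_{t+1}-x_t$, and $\varphi(q)=q/(1+|q|)$ coordinatewise. Constants $c,C>0$ may change between lines. Statements about an eligible run are made on a sufficiently late tail.

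Write $-\nabla R=Z^\top\mu$. Here $\mu_i=\omega_ie^{-z_i^\top w}$ for exponential loss, and this value is divided by $1+\sum_{j\in I}e^{-z_j^\top w}$ for grouped loss with $i\in I$. Put $\mathcal G=\mathbf 1^\top\mu$ and $\underline\omega=\min_i\omega_i$. Then
$$\gamma\mathbf 1^\top y\le\|Z^\top y\|_1\le G\mathbf 1^\top y\quad(y\ge0),\tag{5}$$
$$|\log\mu_i(w)-\log\mu_i(w')|\le2G\|w-w'\|_\infty,\qquad\nabla^2R\preceq\sum_i\mu_iz_iz_i^\top,\tag{6}$$
$$\frac R{1+R/\underline\omega}\le\mathcal G\le R\le L,\qquad \mu_i\le\omega_ie^{-z_i^\top w}\le e^{R/\underline\omega}\mu_i.\tag{7}$$
For (5), pair with a maximum-margin vector. Differentiation gives (6). For (7), a group with unweighted loss $x\le R/\underline\omega$ has denominator $e^x$. It contributes $\omega_I(1-e^{-x})$ to $\mathcal G$, and $x/(1+x)\le1-e^{-x}\le x$.

A subscript $t$ means evaluation at $w_t$. We use
$$\tilde Q_t=-g_t/\epsilon_t,\quad\tilde M_t=\mathcal G_t/\epsilon_t,\quad Q_t=Z^\top\xi_t,\quad M_t=\mathbf 1^\top\xi_t,$$
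$$U_t=-\frac{m_t}{C_{1,t}\epsilon_t},\qquad \zeta_t=\frac{\sqrt{v_t/C_{2,t}}}{\epsilon_t},\qquad h_t=\frac{U_t}{1+\zeta_t}.$$
For any vectors $U$ and $\zeta\ge0$,
$$(1+\zeta)\Big(h_t-\frac U{1+\zeta}\Big)=(U_t-U)-h_t(\zeta_t-\zeta).\tag{8}$$
Finally, put $\psi=-\log L$, $\pi_i=\omega_ie^{\psi-z_i^\top w}$ and $\bar z=Z^\top\pi=\nabla\psi$. The vector $\pi$ is a probability vector, and $\nabla^2\psi$ is bounded.

## B ENTRY FROM AN ARBITRARY INITIALIZATION

**Lemma 7 (Moment tracking).** *Suppose $2G\|\Delta w_t\|_\infty\le x$ for all large $t$, where $0<x\le(1-\beta)/25$. Then, with $\tau=2Gx/(1-\beta)$ and for all large $t$,*
$$\|U_t-\tilde Q_t\|_1\le\tau\tilde M_t,\qquad\|\zeta_t-|\tilde Q_t|\|_1\le\tau\tilde M_t.\tag{9}$$

*Proof.* Set $g_t=0$ for $t\le0$. By Jensen's inequality and the triangle inequality in weighted $\ell_2$, the errors $|m_{t,j}-g_{t,j}|$ and $|\sqrt{v_{t,j}}-|g_{t,j}||$ are at most
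$$\Big[\sum_{l\ge0}(1-b)b^l(g_{t-l,j}-g_{t,j})^2\Big]^{1/2},$$
with $b=\beta_1$ and $b=\beta_2$ respectively. Let the hypothesis hold from $t_0$ on. For $l\le t-t_0$, (6) gives $|g_{t-l,j}-g_{t,j}|\le xle^{xl}\sum_i\mu_{i,t}|z_{ij}|$. Since $1-be^{2x}\ge0.9(1-b)$,
$$\sum_l(1-b)b^lx^2l^2e^{2xl}\le\frac{2x^2(1-b)}{(1-be^{2x})^3}<\frac{3x^2}{(1-\beta)^2}.$$
After summing over $j$, these lags contribute at most $\sqrt3\,Gx\,\mathcal G_t/(1-\beta)$. Older lags contribute $O(\beta^{t/2})(1+\mathcal G_t)$. This is $o(\mathcal G_t)$, because $\mathcal G_t\ge ce^{-xt}$ and $\beta e^{2x}<1$. The bias factors are $1+o(1)$. ∎

**Lemma 8 (Descent).** *Suppose that at time $t$ we have $\|h_t\|_\infty\le H$ with $H\ge1$, $4\eta_tGH\le1$, and (9) with $\tau\le\gamma$. Let $0<\gamma'\le\gamma-2dH\tau-3d\eta_tG^2H^2$. Put $\Gamma(M)=\gamma'\gamma M/(d+\gamma M)$ and $\Psi=Re^{R/\underline\omega}$. Then*
$$\Delta R_t\le-\eta_t\mathcal G_t\Gamma(\tilde M_t),\qquad\Delta\log\Psi_t\le-\eta_t\Gamma(\tilde M_t).$$

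*Proof.* Let $Y=\|\tilde Q_t\|_1\ge\gamma\tilde M_t$ and $y=Y/(d+Y)$, so that $Y/(1+Y)\le dy$. Cauchy–Schwarz gives $\tilde Q_t^\top\varphi(\tilde Q_t)\ge Yy\ge\gamma\tilde M_ty$. By (8) and (9),
$$|\tilde Q_t^\top(h_t-\varphi(\tilde Q_t))|\le(1+H)\tau\tilde M_t\frac Y{1+Y}\le2dH\tau\tilde M_ty .$$
Also $\|h_t\|_\infty\le\min\{H,2Y\}\le3HY/(1+Y)\le3dHy$. By (6), the second-order Taylor remainder of $R$ is at most $\eta_t^2G^2\|h_t\|_\infty^2\mathcal G_t\le3d\eta_t^2G^2H^2\mathcal G_ty$. Hence $\Delta R_t\le-\eta_t\gamma'\mathcal G_ty$, which gives the first claim. The function $\log\Psi$ is concave in $R$, and by (7) its derivative at $R_t$ is at least $1/\mathcal G_t$. This gives the second claim. ∎

**Proposition 9 (Mass bound).** *For an eligible run,*
$$R_t\to0,\qquad\limsup_tM_t\le\frac{2kd}{\gamma(\gamma-k)},\qquad\sum_t\eta_tR_tM_t<\infty .$$

*Proof.* Apply Lemma 7 with $x=2GH\bar\eta$. Then $2dH\tau+3d\bar\eta G^2H^2\le11(\gamma-k)/50$. So Lemma 8 applies on a tail with $\gamma'=\gamma-(\gamma-k)/4$, and $R_t$ eventually decreases. If its limit were positive, $\mathcal G_t$ and $\tilde M_t$ would be bounded below, by (7) and $\sup\epsilon_t<\infty$. Then $\Delta R_t\le-c\eta_t$, contradicting $S_t\to\infty$.

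Thus $R_t\to0$. By (7), $N_t=\Psi_t/\epsilon_t$, $\tilde M_t$ and $M_t$ have ratios tending to one. Moreover $\Delta\log N_t\le\eta_t(k_t-\Gamma(\tilde M_t))$, and $\Gamma(M)>k$ for $M>M_0:=4kd/(3\gamma(\gamma-k))$. Fix $M'>M_0$. When $N_t\ge M'$, $\log N_t$ drops by at least $c\eta_t$. Otherwise $N_{t+1}\le M'e^{\vartheta_t}$. Therefore $\limsup N_t\le M_0e^{\eta k}$. This proves the mass bound, since (1) and $\gamma\le G$ give
$$\eta k\le\frac{(1-\beta)k(\gamma-k)}{50\gamma^2}\le\frac{1-\beta}{200}.\tag{10}$$
With $M_t$ bounded, Lemma 8 yields $\Delta R_t\le-c\eta_tR_tM_t$. Summing proves the last claim. ∎

**Proof of Proposition 2.** (a) Cauchy–Schwarz gives $|m_t|\le H\sqrt{v_t}$ for the stated $H$. This $H$ is at least one, because $\beta_2+\beta_1^2/\beta_2\ge2\beta_1$. So $\limsup\|h_t\|_\infty\le H$, and the strict inequality (1) survives a slight increase of $H$.

(b) All constants below depend only on the listed quantities. Assume $\|h_j\|_\infty\le1$ for $j<t$; we prove the same at $t$.

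Bias-corrected moments are averages whose weight at lag $l$ is at most $\beta^l$. The proof of Lemma 7 therefore gives (9) for them at every $j\le t$, with $\tau=O(\eta_0)$. For uncorrected moments it gives $\tau=O(\eta_0+\beta^j)$. Choose $t_0$, and then $\eta_0\le1/t_0$, so that Lemma 8 applies for $t_0\le j<t$ with $H=1$ and $\gamma'=(\gamma+\bar k)/2$.

For $j\le\min\{t,t_0\}$, both $R_j$ and $N_j=\Psi_j/\epsilon_j$ are bounded by constants. Afterwards $R_j$ decreases, so $\tilde M_j\le N_j\le C\tilde M_j$ for all $j\le t$. Choose a constant $N_*$ that exceeds these early values of $N_j$ and is so large that $N_j>N_*$ implies $\Gamma(\tilde M_j)\ge\bar k$. Let $j\le t$ be the last index with $N_j\le N_*$. If $j<t$, then $\Psi_t\le\Psi_je^{-\bar k(S_t-S_{j+1})}$. In either case $\tilde M_t\le N_t\le C_0e^{\bar k}N_*$.

For small $\eta_0$, both errors in (9) for the corrected moments are now at most $1/2$. Hence $|U_t|\le1+\zeta_t$ coordinatewise. Removing the correction preserves this inequality, since $1-\beta_1^t\le\sqrt{1-\beta_2^t}\le1$. This closes the induction. Finally $k\le\bar k$, so a further reduction of $\eta_0$ gives (1). ∎

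## C CONVERGENCE OF THE NORMALIZED ATOMS

Fix an eligible run and put
$$\bar M=\frac{2d}{\gamma-k},\qquad\varsigma=\bar\eta\bar MG^2=\frac{1-\beta}{25H^2},\qquad\theta=1-\frac{1-\beta}3,\qquad\kappa=3H.$$
By Proposition 9 and (10), on a tail we have $\eta_t\le\bar\eta$, $M_t\le\bar M$, $\sqrt\beta e^{\vartheta_t}\le\theta$ and $A_1(\vartheta_t),A_2(\vartheta_t)\le1.1$. The sequence $\vartheta_t=\eta_tk_t$ has bounded variation.

Let $\delta_{i,t}=k_t-z_i^\top h_t$, so that $\xi_{i,t+1}=\xi_{i,t}e^{\eta_t\delta_{i,t}}$. Let $\bar\xi_{i,t}$ be the logarithmic mean of $\xi_{i,t}$ and $\xi_{i,t+1}$, which is at most their arithmetic mean. Then
$$\Delta\xi_{i,t}=\eta_t\bar\xi_{i,t}\delta_{i,t},\qquad\mathbf 1^\top\bar\xi_t\le\bar M.\tag{11}$$
Define the frozen velocity and its error by
$$F_t(Q)=\frac{A_1(\vartheta_t)Q}{1+\sqrt{A_2(\vartheta_t)}\,|Q|},\qquad e_t=h_t-F_t(Q_t),$$
and let $F=\lim_tF_t$.

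Call $f_t\ge0$ *negligible* if $f_t\to0$ and $\sum\eta_tf_t<\infty$. Summable sequences are negligible. Shifts and geometric convolutions preserve negligibility, because $\sum_t|\eta_{t+l}-\eta_t|\le l\sum_t|\Delta\eta_t|$.

**Lemma 10 (Filter lag).** *On a tail $t\ge t_0$ we have $\|e_t\|\le\ell_t+f_t$, where $f$ is negligible, $\ell_{t_0}=0$ and $\ell_{t+1}=\theta\ell_t+\kappa\|\Delta Q_t\|$.*

*Proof.* The uncorrected moments $U^0_t=-m_t/\epsilon_t$ and $\zeta^0_t=\sqrt{v_t}/\epsilon_t$ obey
$$U^0_{t+1}=\beta_1e^{\vartheta_t}U^0_t+(1-\beta_1)\tilde Q_{t+1},\qquad\zeta^0_{t+1}=\big[\beta_2e^{2\vartheta_t}(\zeta^0_t)^2+(1-\beta_2)\tilde Q_{t+1}^2\big]^{1/2}.$$
Both maps are $\theta$-Lipschitz in the previous moment and $1$-Lipschitz in the input. For an input $Q$, their fixed points are $A_1(\vartheta_t)Q$ and $\sqrt{A_2(\vartheta_t)}|Q|$. Let $\hat e_t$ be the larger of $\|U^0_t-A_1(\vartheta_t)Q_t\|$ and $\|\zeta^0_t-\sqrt{A_2(\vartheta_t)}|Q_t|\|$. Comparing with the fixed points for the input $Q_{t+1}$ gives
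$$\hat e_{t+1}\le\theta\hat e_t+1.1\|\Delta Q_t\|+\|\tilde Q_{t+1}-Q_{t+1}\|+C|\Delta\vartheta_t|.$$
By (7), $\|\tilde Q_t-Q_t\|\le CR_tM_t$, which is negligible by Proposition 9. Identity (8) gives $\|e_t\|\le2H\hat e_t+C\beta^t$. Unrolling the recursion finishes the proof. ∎

**Proposition 11 (Limit and tight rows).** *The atoms converge to some $p\ge0$. There are a set $T$ of rows and a vector $u$ such that*
$$z_i^\top u=1\quad(i\in T),\qquad\sum_t\eta_t\xi_{i,t}<\infty\quad(i\notin T).\tag{12}$$
*If $k>0$, then $\sqrt{A_2}\,\mathbf 1^\top p$ is positive and depends only on $Z$ and $r$. If $k=0$, then $p=0$, $u$ is the minimum-norm solution of $Zu\ge\mathbf 1$, and $w_t/\psi_t\to u$.*

*Proof.* **1. Vanishing increments when $k>0$.** Let $\mathcal D_t(\xi)=k_t\mathbf 1^\top\xi-\Phi_t(Z^\top\xi)$, where $\nabla\Phi_t=F_t$ and $\Phi_t(0)=0$. Since $F_t$ is $1.1$-Lipschitz,
$$\mathcal D_t(\xi_{t+1})-\mathcal D_t(\xi_t)\ge\delta_t^\top\Delta\xi_t-(\ell_t+f_t)\|\Delta Q_t\|-\|\Delta Q_t\|^2 .$$
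By (11) and Cauchy–Schwarz,
$$\|\Delta Q_t\|^2\le G^2\|\Delta\xi_t\|_1^2\le\varsigma\,\delta_t^\top\Delta\xi_t.$$
Young's convolution inequality bounds each partial sum of $\ell_t\|\Delta Q_t\|$ by $\kappa/(1-\theta)$ times that of $\|\Delta Q_t\|^2$. The terms $f_t\|\Delta Q_t\|=O(\eta_tf_t)$ and $|\mathcal D_{t+1}-\mathcal D_t|(\xi_{t+1})$ are summable, and $\mathcal D_t(\xi_t)$ is bounded. Because $\varsigma(1+\kappa/(1-\theta))\le2/5$, summation gives $\sum\delta_t^\top\Delta\xi_t<\infty$. Thus $\Delta\xi_t$, $\ell_t$ and $e_t$ tend to zero.

**2. Identification when $k>0$.** In the variable $y=\sqrt{A_2}\,\xi$, the limiting objective is
$$\mathcal D=\frac{A_1}{A_2}\Big[r\mathbf 1^\top y-\sum_j\big(|Z^\top y|_j-\log(1+|Z^\top y|_j)\big)\Big].$$
By (10), $\sigma\ge1/A_2\ge1-3\eta k/(1-\beta)>k/\gamma$, so $r<\gamma$. By (5), the concave function $\mathcal D$ has a nonempty compact set $\mathcal Y$ of maximizers over $\xi\ge0$, and $0\notin\mathcal Y$. Strict convexity in $Z^\top\xi$ forces all maximizers to share $q=Z^\top\xi$, and hence also their mass. The display shows that $\sqrt{A_2}$ times this mass depends only on $Z$ and $r$.

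Let $p$ minimize $\sum_ip_i\log(p_i/\omega_i)$ on $\mathcal Y$. Write $\mathrm{KL}(p,\xi)=\sum_i[p_i\log(p_i/\xi_i)-p_i+\xi_i]$. For $p'\in\mathcal Y$, the quantity
$$\sum_ip'_i\log(\xi_{i,t}/\omega_i)=-q^\top w_t-(\mathbf 1^\top p')\log\epsilon_t$$
does not depend on $p'$. Hence $\mathrm{KL}(p,\xi_t)\le\mathrm{KL}(p',\xi_t)$. If $\mathcal D(\xi_t)\to\mathcal D(p)$ along a subsequence, a further subsequence tends to some $p'\in\mathcal Y$, and $\mathrm{KL}(p,\xi_t)\to0$ along it. Consequently, for each $\varepsilon>0$, the gap $\mathcal D(p)-\mathcal D(\xi_t)$ is bounded away from zero at all late times with $\mathrm{KL}(p,\xi_t)\ge\varepsilon$.

Step 1 gives $\delta_t=\nabla\mathcal D(\xi_t)+o(1)$ and $\bar\xi_t=\xi_t+o(1)$. By concavity,
$$\Delta\mathrm{KL}(p,\xi_t)=\eta_t(\bar\xi_t-p)^\top\delta_t\le-\eta_t\big[\mathcal D(p)-\mathcal D(\xi_t)-o(1)\big].$$
So the divergence drops by $c\eta_t$ when it is at least $\varepsilon$, and rises by at most $o(1)$ otherwise. Therefore $\xi_t\to p$ and $h_t\to F(q)$.

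Put $u=F(q)/k$ and $T=\{i:z_i^\top u=1\}$. Optimality of $p$ gives $Zu\ge\mathbf 1$. For $i\notin T$ we eventually have $\Delta\xi_{i,t}\le-c\eta_t\xi_{i,t}$, which proves (12).

**3. The case $k=0$.** Proposition 9 gives $M_t\to0$, and (9) gives $h_t\to0$. Lemma 7 now applies with arbitrarily small $x$, so $h_t=Q_t+o(M_t)$. Let $u$ be the minimum-norm solution of $Zu\ge\mathbf 1$. Then $\|\bar z_t\|\ge1/\|u\|$, and
$$\Delta w_t=\eta_tM_t(\bar z_t+o(1)),\qquad\Delta\psi_t=\eta_tM_t(\|\bar z_t\|^2+o(1)).\tag{13}$$
Thus $\|\Delta w_t\|\le(\|u\|+o(1))\Delta\psi_t$. As $\psi_t\to\infty$, we get $\limsup\|w_t\|/\psi_t\le\|u\|$. Also $Zw_t\ge(\psi_t-C)\mathbf 1$. Every cluster point of $w_t/\psi_t$ is therefore equal to $u$.

Put $T=\{i:z_i^\top u=1\}$. For $i\notin T$, we eventually have $\pi_{i,t}\le e^{-c\psi_t}$. Hence $\eta_t\xi_{i,t}\le Ce^{-c\psi_t}\Delta\psi_t$. This is summable, since the increments $\Delta\psi_t$ are positive and bounded. ∎

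## D PROJECTION ESTIMATES

The length bound inside the next proof is known (Güntürk and Thao, 2019), and the resulting norm is of the type studied by Beyn and Elsner (1997). We include the argument for completeness.

**Lemma 12 (A norm that pays for length).** *For finitely many vectors $n_i$ in a finite-dimensional inner product space, there is a norm $V$ such that*
$$V\Big(x-\sum_ia_i\langle n_i,x\rangle n_i\Big)\le V(x)-\sum_ia_i|\langle n_i,x\rangle|$$
*whenever $a_i\ge0$ and $\sum_ia_i\|n_i\|^2\le1$.*

*Proof.* Discard zero vectors, and let $P_i$ be the projection onto $n_i^\perp$. An orbit is a finite sequence $x_{l+1}=P_{i_l}x_l$. Let $\Pi_I$ be the projection onto $\operatorname{span}\{n_i:i\in I\}$.

First, if an orbit uses every index of $I$ and no other, and its steps have size at most $\varepsilon$, then $\|\Pi_Ix_0\|\le C\varepsilon$. To see this, add the indices in order of first use. Suppose the claim holds for the set $I'$ used before index $i$ first occurs, at time $l$. Then $\|x_l-x_0\|\le2\|\Pi_{I'}x_0\|\le C\varepsilon$ and $|\langle n_i,x_l\rangle|\le\varepsilon\|n_i\|$. So $|\langle n_i,x_0\rangle|\le C\varepsilon$, and the claim holds for $I'\cup\{i\}$.

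Second, orbits with indices in $I$ have length at most $C\|x_0\|$. We induct on $|I|$, and may assume $x_0=\Pi_Ix_0$. Cut the orbit into minimal blocks that use all of $I$, followed by a remainder. Each piece consists of an orbit over a proper subset and at most one more step. So its length is at most $C$ times its initial norm. By the first claim, a complete block contains a step of at least $c$ times its initial norm. By Pythagoras, the block then contracts the norm by the factor $\sqrt{1-c^2}$. The lengths therefore sum geometrically.

Let $V_0(x)$ be the supremum of the lengths of orbits from $x$. It is a finite supremum of seminorms, hence a seminorm, and
$$V_0(P_ix)\le V_0(x)-|\langle n_i,x\rangle|/\|n_i\|.$$
The updated point in the statement is a convex combination of $x$ and the points $P_ix$, with weight $a_i\|n_i\|^2$ on $P_ix$. So $V=\|\cdot\|+V_0/\min_i\|n_i\|$ works. ∎

Say that a locally absolutely continuous function has *finite length* if its derivative is integrable on a tail. Such functions converge. The class is closed under sums, products and Lipschitz maps.

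**Lemma 13 (Forced system).** *Let $E(s)$ be symmetric, of finite length, and with a positive definite limit. Let $a_i\ge0$ and $b_i$ be measurable and locally bounded, and let $f$ be locally integrable. For fixed vectors $n_i$, suppose*
$$\dot x=-E\sum_ia_in_i(n_i^\top x-b_i)+f .$$
*There is $C$ such that the following hold for all sufficiently large $s_1$ and all $s\ge s_1$.*

*(a) If $b=0$, then $\|x(s)\|+\int_{s_1}^s\sum_ia_i|n_i^\top x|\le C\big(\|x(s_1)\|+\int_{s_1}^s\|f\|\big)$.*

*(b) In general, $\|x(s)\|\le C\big(\|x(s_1)\|+\int_{s_1}^s\|f\|+\sup_{[s_1,s]}\|b\|_\infty\big)$.*

*(c) If $f$ is integrable and $b\to0$, then $x$ converges.*

*Proof.* (a) Take $V$ from Lemma 12 for the vectors $E_\infty n_i$ and the inner product $x^\top E_\infty^{-1}y$. Almost everywhere,
$$\frac d{ds}V(x)\le-(1-C\|E-E_\infty\|)\sum_ia_i|n_i^\top x|+C\|f\|.$$
Integrate on a tail where the first factor is at least $1/2$. This argument uses only that $E$ is close to $E_\infty$.

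(b) Put $K=\sum_ia_in_in_i^\top$. Solve $\dot\lambda=KE\lambda$ backward from an arbitrary unit vector $\lambda(s)$. Then $y=E\lambda$ satisfies $\dot y=EKy+\dot EE^{-1}y$. In reversed time this has the form in (a), so
$$\sup_{[s_1,s]}\|y\|+\int_{s_1}^s\sum_ia_i|n_i^\top y|\le C+C\sup_{[s_1,s]}\|y\|\int_{s_1}^\infty\|\dot E\|.$$
For large $s_1$ the last term is absorbed, and the left side is bounded by a constant. Now integrate
$$\frac d{ds}(\lambda^\top x)=\sum_ia_ib_i\,n_i^\top y+\lambda^\top f.$$

(c) Let $x^0$ solve the system with $b=0$ and $x^0(s_1)=x(s_1)$. It has finite length by (a). By (b), $\|x-x^0\|\le C\sup_{s\ge s_1}\|b\|_\infty$. Letting $s_1\to\infty$ shows that $x$ is Cauchy at infinity. ∎

## E FINITE VARIATION: PROOF OF THEOREM 3

**1. A linear recursion for the velocity.** Put $a_{i,t}=\eta_t\bar\xi_{i,t}$, which tends to $a_i=\eta p_i$. Let $J=\{i:a_i>0\}$. By (12), $J\subseteq T$; put $B=T\setminus J$. Either set may be empty. Define
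$$K=\sum_{i\in J}a_iz_iz_i^\top\preceq\varsigma I,\qquad E_*=F'(Z^\top p),\qquad x_t=F_t(Q_t)-k_tu .$$
The matrix $E_*$ is diagonal, with $0\prec E_*\preceq1.1I$. Use the inner product $\langle x,y\rangle_*=x^\top E_*^{-1}y$. Let $P$ be its orthogonal projection onto $\operatorname{span}\{E_*z_i:i\in J\}$, whose complement is $\ker K$. Put $x^\perp=x-Px$ and
$$\mathcal E_t=\big(\|Px_t\|_*^2+\ell_t^2/\kappa\big)^{1/2},\qquad\mathcal W_t=\sum_{i\in B}a_{i,t}|z_i^\top x_t^\perp|.$$
Below, $\Sigma_t$ denotes any absolutely summable term.

For $i\in T$, (11) reads $\Delta\xi_{i,t}=-a_{i,t}z_i^\top(x_t+e_t)$. The other rows contribute $\Sigma_t$ by (12). Split $e_t=e_t'+e_t''$ with $\|e'_t\|\le\ell_t$ and $\|e''_t\|\le f_t$. Since $a_{i,t}=O(\eta_t)$, the part $e_t''$ also contributes $\Sigma_t$. Put $y_t=K(x_t+e'_t)$. Using $a_{i,t}\to a_i$, we obtain
$$\|\Delta\xi_t\|_1\le C(\mathcal E_t+\mathcal W_t)+\Sigma_t,\tag{14}$$
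$$\Delta Q_t=-y_t-\sum_{i\in B}a_{i,t}z_iz_i^\top x_t^\perp+o(\mathcal E_t)+\Sigma_t .$$
Since $k_t$ and $\vartheta_t$ have bounded variation, $\Delta x_t=(E_*+o(1))\Delta Q_t+\Sigma_t$. Therefore
$$x_{t+1}=x_t-E_*y_t-\sum_{i\in B}a_{i,t}E_*z_iz_i^\top x_t^\perp+o(\mathcal E_t+\mathcal W_t)+\Sigma_t.\tag{15}$$

**2. The rows in $J$ and the lag contract together.** From $K^2\preceq\varsigma K$ we get $y_t^\top Px_t=y_t^\top x_t\ge\|y_t\|^2/\varsigma-\ell_t\|y_t\|$. We also have
$$\frac{(\theta\ell_t+\kappa\|y_t\|)^2}\kappa\le\frac{\theta\ell_t^2}\kappa+\frac{\kappa\|y_t\|^2}{1-\theta},\qquad2\ell_t\|y_t\|\le\frac{(1-\theta)\ell_t^2}{2\kappa}+\frac{2\kappa\|y_t\|^2}{1-\theta}.$$
Together these give
$$\|Px_t-E_*y_t\|_*^2+\frac{(\theta\ell_t+\kappa\|y_t\|)^2}\kappa\le\mathcal E_t^2-\frac{1-\theta}{2\kappa}\ell_t^2-\Big(\frac2\varsigma-1.1-\frac{3\kappa}{1-\theta}\Big)\|y_t\|^2 .$$
The bracket equals $(50H^2-27H)/(1-\beta)-1.1$, which is positive. As $K$ is injective on the range of $P$, we have $\mathcal E_t\le C(\ell_t+\|y_t\|)$. So the right side is at most $\varrho^2\mathcal E_t^2$ for a fixed $\varrho<1$. The triangle inequality now yields
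$$\mathcal E_{t+1}\le\varrho\,\mathcal E_t+C_1\mathcal W_t+o(\mathcal E_t+\mathcal W_t)+\Sigma_t.\tag{16}$$

**3. The remaining rows have finite total effect.** Apply Lemma 12 on $\ker K$ to the vectors $n_i=(E_*z_i)^\perp$, $i\in B$. They satisfy $\langle n_i,x^\perp\rangle_*=z_i^\top x^\perp$, and their weights $a_{i,t}$ tend to zero. Projecting (15) removes $E_*y_t$, so
$$V(x^\perp_{t+1})\le V(x_t^\perp)-\mathcal W_t+o(\mathcal E_t+\mathcal W_t)+\Sigma_t .$$
Add $C_1+1$ times this inequality to (16). On a tail, the nonnegative quantity $\mathcal E_t+(C_1+1)V(x_t^\perp)$ has increments at most $-c(\mathcal E_t+\mathcal W_t)+\Sigma_t$. Hence $\sum(\mathcal E_t+\mathcal W_t)<\infty$, and (14) gives $\sum\|\Delta\xi_t\|_1<\infty$. It also follows that $e_t\to0$ and $\sum\eta_t\|e_t\|<\infty$.

**4. A memoryless equation in effective time.** Let $\hat\xi(s)$ interpolate the values $\sqrt{A_2(\vartheta_t)}\,\xi_t$ geometrically between the nodes $s_t$. Each coordinate is monotone on each cell, so $\hat\xi$ has finite length. By (12), $\hat\xi_i$ is integrable for $i\notin T$.

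Put $\hat M=\mathbf 1^\top\hat\xi$ and $\hat Q=Z^\top\hat\xi$, and evaluate $\pi,\bar z,\psi$ at $W(s)$. Since $W$ is linear on cells, $\hat\xi=\hat M\pi$ and $\hat Q=\hat M\bar z$. On the cell starting at $s_t$, we have $\dot W=\varphi(\hat Q(s_t))+e_t/\sigma(\vartheta_t)$. Thus $\dot W$ converges, and
$$\dot W=\varphi(\hat Q)+f,\qquad\int^\infty\|f\|<\infty.\tag{17}$$

**5. The loss weights have finite length.** Put $E=\operatorname{Diag}(1+|\hat Q|)^{-1}$ and $x=E\bar z$, so that $\dot W=\hat Mx+f$. Differentiation gives
$$\dot\pi_i=-\sum_j\pi_i\pi_j(z_i-z_j)^\top\dot W,$$
$$\dot x=-E\sum_{i<j}\hat M\pi_i\pi_j(z_i-z_j)(z_i-z_j)^\top x+\dot E\bar z+O(\|f\|).$$
Lemma 13(a), applied to the vectors $z_i-z_j$, shows that $\hat M\pi_i\pi_j|(z_i-z_j)^\top x|$ is integrable. Hence $\pi$ has finite length, even when $\hat M\to0$.

**6. The risk law.** Suppose $k>0$. The ratio $\Delta(1/\epsilon_t)/(\eta_t/\epsilon_t)=(e^{\eta_tk_t}-1)/\eta_t$ has a positive finite limit. By the Stolz–Cesàro theorem, so does $\epsilon_te^{\Theta(s_t)}$. Since $L_t=\epsilon_tM_t$ and $M_t\to\mathbf 1^\top p>0$, the law holds for $L$ at the nodes.

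Suppose $k=0$. By Step 5, $\bar z_t$ has a limit $\bar z_\infty$. By (13) and Proposition 11, $u=\bar z_\infty/\|\bar z_\infty\|^2$. Hence
$$\frac{\Delta(1/L_t)}{\eta_t/\epsilon_t}=\frac{e^{\Delta\psi_t}-1}{\eta_tM_t}\to\|u\|^{-2}.$$
Stolz–Cesàro gives the law at the nodes, with $c=\|u\|^2$.

In both cases $\dot\psi=\bar z^\top\dot W$ converges and the cells have bounded length. So $\psi$ differs from its linear interpolant by $o(1)$, and the law extends between nodes. Finally $R/L\to1$ by (7). ∎

## F COMPLETE CLASSIFICATION

### F.1 Proof of Theorem 1

Put $\delta=\psi_a-\psi_b$. By Theorem 3, $\delta\doteq\Theta_a-\Theta_b\doteq\log[R(W_b)/R(W_a)]$. It suffices to prove the statements for $\delta$.

**1. From parameters to profiles.** We have the exact identity $e^\delta=\sum_i\pi_{a,i}e^{z_i^\top D}$. It gives $|\delta|\le G\|D\|$, which is the lower bound in (3). Since $\pi_a$ converges, it also shows that $\delta$ converges whenever $D$ does.

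**2. An equation for the difference.** For each run define
$$\varkappa=\sum_j\frac{\bar z_j^2}{1+|\hat Q_j|},\qquad\rho=\hat M\varkappa,\qquad y=\pi/\varkappa .$$
By (5), $\varkappa$ is bounded away from zero. By Steps 4 and 5 of Appendix E, $\varkappa$ and $y$ have finite length. Also $\hat\xi=\rho y$, and (17) gives $\dot\psi=\rho+\bar z^\top f$.

Write $\varphi(\hat Q_a)-\varphi(\hat Q_b)=E(\hat Q_a-\hat Q_b)$, where now
$$E=\int_0^1\operatorname{Diag}\varphi'\big(\hat Q_b+\tau(\hat Q_a-\hat Q_b)\big)\,d\tau .$$
As $\varphi'$ is positive and Lipschitz, $E$ has finite length and a positive definite limit. Let $\bar y_i$ be the logarithmic mean of $y_{a,i}$ and $y_{b,i}$. Then
$$\hat Q_a-\hat Q_b=\rho_a\sum_i\bar y_iz_i\Big(\delta-\log\frac{\varkappa_a}{\varkappa_b}-z_i^\top D\Big)+(\rho_a-\rho_b)Z^\top y_b .$$
The difference $\rho_a-\rho_b-\dot\delta$ is integrable. The vector $\nu=EZ^\top y_b$ has finite length. Substituting $X=D-\delta\nu$ cancels the term containing $\dot\delta$ and leaves
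$$\dot X=-E\sum_i\rho_a\bar y_i\,z_i(z_i^\top X-b_i)-\delta\dot\nu+\tilde f,\qquad b_i=\delta(1-z_i^\top\nu)-\log\frac{\varkappa_a}{\varkappa_b},\tag{18}$$
with $\tilde f$ integrable.

**3. The upper bound.** Both $\sup_{[s_*,s]}\|b\|_\infty$ and $\int_{s_*}^s\|\delta\dot\nu\|$ are at most $C(1+\sup_{[s_*,s]}|\delta|)$. Lemma 13(b) gives the same bound for $X(s)$, and hence for $D(s)$. This proves (3).

**4. Convergence.** Suppose $\delta$ converges. By Step 3, $D$ and $X$ are bounded. So $y_{b,i}\le Cy_{a,i}$, and therefore $\rho_a\bar y_i\le C\hat\xi_{a,i}$. Take $T$ and $u$ from (12) for run $a$. The terms of (18) with $i\notin T$ are integrable, as is $\delta\dot\nu$.

For $i\in T$, the limit of $b_i$ has the form $c_1-c_2z_i^\top\nu_\infty$, with real $c_1,c_2$ independent of $i$. This limit equals $z_i^\top X_0$ for $X_0=c_1u-c_2\nu_\infty$. Lemma 13(c), applied to $X-X_0$ and the rows in $T$, shows that $X$ converges. Hence $D=X+\delta\nu$ converges. ∎

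### F.2 Proofs of the corollaries

*Corollary 4.* In (a), $\vartheta_t=0$, so we may take $s_t=S_t$. Then $\Theta(s)\doteq\log s$ for both runs, and Theorem 1 applies.

In (b), Step 6 of Appendix E gives $\Theta(s_t)\doteq kS_t-\alpha\sqrt{S_t}-\lambda\log S_t$. We also have
$$\sum_{j<t}\eta(k_j-k)\doteq-\alpha\sqrt{S_t}-\lambda\log S_t,\qquad (k_t-k)^2=\frac{\alpha^2}{4S_t}+O(S_t^{-3/2}).$$
A second-order expansion of $\sigma$ in (2) yields
$$s_t\doteq\sigma S_t-\sigma'\big(\alpha\sqrt{S_t}+\lambda\log S_t\big)+\tfrac18\sigma''\alpha^2\log S_t .$$
In particular, $\sqrt{S_t}\doteq\sqrt{s_t/\sigma}$ and $\log S_t\doteq\log s_t$. Computing $\Theta(s_t)-rs_t$ now gives the formula at the nodes, and interpolation adds $o(1)$. A combination of $s$, $\sqrt s$ and $\log s$ is bounded only if it is zero, so Theorem 1 gives the criterion.

For $\alpha=0$, a suitable origin puts $s_t$ within $o(1)$ of the clock $\sigma S_t-\lambda\sigma'\log(1+S_t/s_0)$ of Anonymous (2027). As $W$ is Lipschitz, the two interpolated trajectories then differ by $o(1)$. ∎

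*Corollary 5.* By (4), the runs eventually share $\vartheta_t$ and the clock increments, and they have the same $r$. Choose origins so that their nodes coincide. The ratio of their summands $\eta_t/\epsilon_t$ has a positive limit, so $\Theta_a-\Theta_b$ converges. By Theorem 1, $w_{a,t}-w_{b,t}$ converges.

If $k_a>0$, Proposition 11 shows that $R_t\sqrt{A_2}/\epsilon_t$ has the same positive limit for both runs, while (4) matches $\epsilon_t/\sqrt{A_2}$. If $k_a=0$, the ratio of the summands tends to one, and both risk laws have $c=\|u\|^2$. In each case the risk ratio tends to one. ∎

## G PROOF OF THEOREM 6

All weights are one. At zero memory, $h_t=\varphi(Q_t)$ and $s_t=S_t$.

**(a) Regularity.** Take the single row $z=(1,2)$, $w_1=0$, and a fixed step satisfying (1) with $k=H=1$. At mass $M$, the update is $(x,2x/(1+x))$ with $x=M/(1+M)$. Its margin speed $\rho=x+4x/(1+x)$ increases from $0$ to $3$ and has negative second derivative in $x$. So the inverse $x(\rho)$ is strongly convex on $[1/2,3/2]$. Let $M(\rho)$ be the corresponding mass.

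Given $|\delta_t|\le1/2$, set
$$\rho_t=1+\delta_t,\qquad\epsilon_t=\exp\Big(-\eta\sum_{j<t}\rho_j\Big)\Big/M(\rho_t).$$
By induction, the resulting run has mass $M(\rho_t)$ and margin speed $\rho_t$ at time $t$.

For run $a$, take $\delta_t=0$. For run $b$, concatenate blocks indexed by $n\ge2$. Block $n$ has $\lceil n/\log n\rceil$ entries $1/n$, followed by equally many entries $-1/n$. Then $\delta_t\to0$, $\sum_{j<t}\delta_j\to0$ and $\sum\delta_t^2=\infty$. The first two facts give $\epsilon_{a,t}/\epsilon_{b,t}\to1$.

The rate $k_t=\rho_t+\eta^{-1}\log[M(\rho_{t+1})/M(\rho_t)]$ tends to one and is a Lipschitz function of $(\delta_t,\delta_{t+1})$. Its $p$-variation, the supremum of $\sum_i|k_{t_{i+1}}-k_{t_i}|^p$ over increasing index sequences, is therefore at most $C\sum_nn^{-p}<\infty$. Yet strong convexity bounds the first coordinate of $w_{b,t}-w_{a,t}$ from below by
$$\eta\,x'(1)\sum_{j<t}\delta_j+c\,\eta\sum_{j<t}\delta_j^2\to\infty .$$

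**(b) Rate.** Take $d=1$, $z=1$ and $\epsilon_t=e^{-S_t}(1+S_t)^{-\lambda}$ with $\lambda>1$. Since $h_t<1$, we have $\xi_t\ge e^{-w_1}(1+S_t)^\lambda$. So $1-h_t=1/(1+\xi_t)$ is summable, and $w_t-S_t$ converges for every such $\lambda$. However, $\Theta(s)\doteq s+\lambda\log s$. Two different values of $\lambda$ give the claim.

**(c) Step.** Take the rows $z_\pm=(\mathbf 1/(d-1),\pm1)$ and iterates $w_t=(x_t\mathbf 1,y_t)$. Then $M_t=2e^{-x_t}\cosh(y_t)/\epsilon_t$, and
$$\Delta x_t=\eta\,\varphi\big(M_t/(d-1)\big),\qquad\Delta y_t=-\eta\,\varphi(M_t\tanh y_t).$$
Run $a$ starts with $y_1=0$ and keeps $y_t=0$.

On each open half-plane $\pm y>0$, each step map is analytic, and its Jacobian determinant tends to one as $x\to\infty$. Its critical set is therefore null, and preimages of null sets are null. So almost every $(x_1,y_1)$ gives $y_t\ne0$ for all $t$. Choose such a start for run $b$.

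Suppose the difference converges, so that $y_t$ converges in run $b$. Then
$$\Delta\log M_t=\eta\big[k-\varphi(M_t/(d-1))\big]+o(1).$$
The derivative of $\varphi(M/(d-1))$ in $\log M$ lies in $(0,1/4]$, and $\eta\le4$. With $M_*=(d-1)k/(1-k)$, it follows that
$$|\log(M_{t+1}/M_*)|\le|\log(M_t/M_*)|-\eta\,\big|k-\varphi(M_t/(d-1))\big|+o(1).$$
Hence $M_t\to M_*$. Now $\Delta y_t\to0$ forces $y_t\to0$, and so $y_{t+1}/y_t\to1-\eta M_*$. But $\eta M_*>8k(d-1)/d\ge2$, so this limit is below $-1$. This contradicts $y_t\to0$. ∎
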